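# A critical entropy for bandits in Banach spaces. Cotype decides, unless the space is almost Hilbert.

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every infinite dimensional Banach space, the critical entropy exponent below which all convex symmetric sets of arms admit regret $n^{1-c}$ under bandit feedback. It is the conjugate of the cotype index, with one exception: it is infinite exactly when the $k$-dimensional subspaces are within distance $\operatorname{polylog} k$ of Euclidean space.

Meza Lopez [Mez] shows that bounded convex symmetric sets in UMD spaces are learnable, continuing the work of [SST11] on martingale type. Although [Mez] calls the game a bandit, its algorithms receive the entire past cost functions. If the learner sees only the cost it pays, high dimensional $\ell_p$ balls already force linear regret [JMPR25]. We therefore ask how compact the set of arms must be for a polynomial rate to survive, and how the answer depends on the space. It turns out that UMD is not the relevant property. In $\ell_2$, entropy $\epsilon^{-\alpha}$ suffices for every $\alpha$. In $\ell_4$ it suffices exactly when $\alpha\le 4/3$, and beyond that the worst regret is $n/(\log n)^{1/\alpha}$.

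In finite dimension, the effect of geometry on bandit regret is studied in [BCK12; Sha15; BCL18]. Shamir [Sha15] is closest to us. We use his random sign estimator, and we face an obstacle he identified: exact feedback on a convex set can leak much information, so lower bounds for finitely many arms do not pass to their convex hull. In infinite dimension, [ZQSJ26; Iwa26] treat Hilbert spaces in terms of effective dimension, and [HW26] characterizes sublinear regret qualitatively when the feedback is noisy. To our knowledge, no threshold of the present kind was known, even for $\ell_p$. Our use of Kwapień's theorem to derive Euclidean structure from an algorithmic property follows the spirit of Johnson and Naor [JN10].

## 1 Bandit feedback in Banach spaces

Let $\mathcal B$ be a real infinite dimensional Banach space. An *arm set* is a nonempty compact convex symmetric subset $\mathcal X$ of its unit ball.

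**1.1.** *The adversary fixes $f_1,\dots,f_n$ in the unit ball of $\mathcal B^*$. In round $t\in[n]$:*

1. *The learner chooses $x_t\in\mathcal X$, possibly at random.*
2. *It pays $f_t(x_t)$ and observes this number only.*

The value of the game, with the infimum over randomized Borel strategies, is
$$\mathcal V_n(\mathcal X)=\inf_{\mathcal A}\sup_{f_{1:n}}\ \mathbb E\sum_{t=1}^n f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^nf_t(x).$$
We call $\mathcal X$ *polynomially learnable* if $\mathcal V_n(\mathcal X)=O(n^{1-c})$ for some $c>0$.

Let $H(\mathcal X,\epsilon)$ be the logarithm of the least number of closed $\epsilon$-balls covering $\mathcal X$. The centres can be moved into $\mathcal X$ by doubling $\epsilon$. We say that $\mathcal X$ *has exponent* $\alpha$ if $H(\mathcal X,\epsilon)\le A\epsilon^{-\alpha}$ for some $A$ and all $\epsilon>0$. Our object of study is
$$\alpha_c(\mathcal B):=\sup\{\alpha \mid \text{every arm set of exponent }\alpha\text{ in }\mathcal B\text{ is polynomially learnable}\}.$$
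With full information the analogous quantity is always infinite, by exponential weights on a net.

## 2 Preliminaries

We write $q'$ for the conjugate exponent of $q$, with $\infty'=1$. The symbol $|\cdot|$ denotes a Euclidean norm, and $g_i$ are independent standard Gaussians. Constants $c,C$ may depend on $\mathcal B$, $A$ and fixed exponents, but never on horizons, dimensions or scales.

### 2.1 Type, cotype and Euclidean distortion

Let $p(\mathcal B)\in[1,2]$ be the supremum of the Rademacher types of $\mathcal B$, and $q(\mathcal B)\in[2,\infty]$ the infimum of its cotypes. Every space has cotype $\infty$. For finite dimensional $E$, let $D(E)$ be its Banach–Mazur distance to Euclidean space. Let $C_2(E)$ be the least constant such that $\sum\|z_i\|^2\le C_2(E)^2\,\mathbb E\|\sum g_iz_i\|^2$ for all finite families in $E$.

**Definition 1.** *$\mathcal B$ is log-Hilbertian (of order $b$) if $D(E)\le C(\log\dim E)^b$ for all finite dimensional $E\subseteq \mathcal B$ with $\dim E\geq2$.*

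Weak Hilbert spaces, such as the 2-convexified Tsirelson space, are log-Hilbertian [Pis89]. A closed finite codimensional subspace $Z$ has the same indices as $\mathcal B$. It is log-Hilbertian only if $\mathcal B$ is: writing $\mathcal B=Z\oplus F$, every $E$ lies in the sum of $F$ and the projection of $E$ to $Z$.

### 2.2 Classical tools

**(F1)** (Maurey–Pisier [MP76].) If $r=q(\mathcal B)$ or $r\in[p(\mathcal B),2]$, then $\mathcal B$ contains a 2-isomorphic copy of $\ell_r^d$ for every $d$.

**(F2)** (Kwapień's theorem and Pisier's K-convexity estimate; see [TJ89; Pis89].) If $\dim E=d$, then
$$D(E)\le C\log(d+1)\,C_2(E)\,C_2(E^*).$$
The type $q'$ constant of $E^*$ is at most $C\log(d+1)$ times the cotype $q$ constant of $E$.

**(F3)** (Maurey [Pis81].) In a space of type $r\in(1,2]$ with constant $T$, the absolutely convex hull $Y$ of $N$ vectors of norm at most $b$ satisfies $H(Y,\epsilon)\le C_r(Tb/\epsilon)^{r'}\log(2N)$.

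**(F4)** (Batson–Spielman–Srivastava [BSS12].) For finitely many $v_i\in\mathbb R^k$ there are $t_i\ge0$, at most $9k$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum t_iv_iv_i^\top\preceq4\sum v_iv_i^\top$.

**(F5)** (Kashin; see [Pis89].) There is $c_0>0$ such that every $\mathbb R^M$ has a subspace of codimension at most $M/36$ on which $\|v\|_1\ge c_0\sqrt M|v|$.

**(F6)** (Mazur; see [LT77].) For every finite dimensional $F\subseteq\mathcal B$ there is a closed finite codimensional $Z$ with $\|x\|\le2\|x+z\|$ for all $x\in F$, $z\in Z$.

## 3 Exploration and masks

For a finite $S\subseteq\mathcal X$, let $\Gamma(S)$ be the infimum of $\max_{x\in S}|x|$ over all Euclidean norms on $\operatorname{span}S$ that dominate $\|\cdot\|$.

**Definition 2 (Algorithm).** *Fix such a Euclidean norm, an orthonormal basis $(e_i)$, and parameters $\gamma\in(0,1]$, $\eta>0$. Choose $\rho>0$ so small that all points $\rho\sum\pm e_i$ lie in $\operatorname{absconv}S\subseteq\mathcal X$. In round $t$:*

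(i) *With probability $1-\gamma$, play $x\in S$ drawn from $p_t(x)\propto\exp(-\eta\sum_{s<t}\tilde\ell_s(x))$, and set $\hat\ell_t=0$.*

(ii) *Otherwise draw $u=\sum\pm e_i$ with uniform signs, play $\rho u$, and set $\hat\ell_t(x)=f_t(u)\langle u,x\rangle/\gamma$.*

*Here $\tilde\ell_t$ is $\hat\ell_t$ clipped to $[-1/\eta,1/\eta]$.*

Since feedback is exact, the learner can measure any direction of $\operatorname{span}\mathcal X$, however thin $\mathcal X$ is in that direction. A lower bound therefore needs noise inside the dual unit ball that dominates the signal in every direction.

**Definition 3 (Mask).** *A $(K,\kappa)$-mask on a finite dimensional normed space $E$ consists of vectors $y_1,\dots,y_N$, functionals $m_1,\dots,m_N$ and a random functional $\xi$, all of norm at most one, together with a random index $I\in[N]$. We require $m_i(y_i)\ge\kappa$ for all $i$, and*
$$\mathbb P\big(|\xi(z)|\ge K\sigma(z)\big)\ge\kappa\quad\text{for all }z\in E,\qquad\text{where }\sigma(z)^2:=\mathbb E\,m_I(z)^2. \tag{1}$$
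*The hull of the mask is $Y=\operatorname{absconv}\{y_i\}$.*

If $T$ is linear and $\|z\|/2\le\|Tz\|\le\|z\|$, then $Ty_i$, $m_iT^{-1}/2$ and $\xi T^{-1}/2$ form a $(K,\kappa/2)$-mask on $TE$.

## 4 Main results

**Theorem 1.** *For every infinite dimensional Banach space $\mathcal B$,*
$$\alpha_c(\mathcal B)=\begin{cases}\infty&\text{if }\mathcal B\text{ is log-Hilbertian},\\ q(\mathcal B)'&\text{otherwise.}\end{cases}$$

In particular, if all arm sets of some exponent $\alpha>2$ are polynomially learnable, then so are those of every exponent. The theorem follows from two quantitative statements.

**Theorem 2.** *Let $\mathcal X\subseteq\mathcal B$ be an arm set of exponent $\alpha$.*

(i) *If $\mathcal B$ has cotype $q\in[2,\infty]$ and $\alpha<q'$, then $\mathcal V_n(\mathcal X)=O(n^{1-1/(3+\alpha)})$.*

(ii) *If $\mathcal B$ has cotype $q$ and $\alpha=q'$, then $\mathcal V_n(\mathcal X)=O(n^{1-1/(3+5\alpha)})$.*

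(iii) *If $\mathcal B$ is log-Hilbertian of order $b$, then $\mathcal V_n(\mathcal X)=O(n^{1-1/(3+(2b+1)\alpha)})$.*

**Theorem 3.** *Let $\alpha>q(\mathcal B)'$.*

(i) *If $p(\mathcal B)<2$ or $q(\mathcal B)>2$, some arm set of exponent $\alpha$ has*
$$\mathcal V_n(\mathcal X)=\Theta\big(n/(\log n)^{1/\alpha}\big).$$
*No arm set of exponent $\alpha$, in any space, has value of larger order.*

(ii) *If $\mathcal B$ is not log-Hilbertian, some arm set of exponent $\alpha$ has $\limsup_n\log\mathcal V_n(\mathcal X)/\log n=1$.*

The rate in (i) is attained by Exp3 on a net, which makes no use of linearity.

**Corollary 4.** *Let $\mathcal B$ be $\ell_p$ or $L_p[0,1]$, with $1\le p\le\infty$ and $p\ne2$. All arm sets of exponent $\alpha$ are polynomially learnable if and only if $\alpha\le\min(2,p')$. Below this threshold the value is always $O(n^{4/5})$. Above it the worst value is $\Theta(n/(\log n)^{1/\alpha})$.*

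**Remark 1.** The indices alone do not determine $\alpha_c$, even among UMD spaces. The $\ell_2$-sum of the spaces $\ell_{2+1/j}^{k_j}$, with $k_j=2^{2^j}$, is UMD and has both indices equal to $2$. Its $j$-th summand has distortion $k_j^{1/(4j+2)}$, so $\alpha_c=2$, whereas $\alpha_c(\ell_2)=\infty$.

### 4.1 Proofs of the upper bounds

**Lemma 5.** *If $S\subseteq\mathcal X$ is a $\delta$-net of $\mathcal X$ with $N\ge2$ points, then*
$$\mathcal V_n(\mathcal X)\le\delta n+8\big(\Gamma(S)^2\log N\big)^{1/3}n^{2/3}.$$

*Proof.* Run the algorithm with a Euclidean norm for which $|x|\le\Gamma$ on $S$. The restriction of $f_t$ to $\operatorname{span}S$ has Euclidean norm at most one. Since $\mathbb E\langle u,x\rangle^4\le3|x|^4$, conditionally on the past we have
$$\mathbb E\hat\ell_t(x)=f_t(x),\qquad \mathbb E\hat\ell_t(x)^2\le v:=3\Gamma^2/\gamma\qquad(x\in S).$$
Also $|\tilde\ell_t-\hat\ell_t|\le\eta\hat\ell_t^2$, so clipping creates a bias of at most $\eta v$. As $|\eta\tilde\ell_t|\le1$, the usual inequality for exponential weights gives, for $x\in S$,
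$$\sum_t\langle p_t,\tilde\ell_t\rangle-\sum_t\tilde\ell_t(x)\le\frac{\log N}\eta+\eta\sum_t\langle p_t,\tilde\ell_t^2\rangle .$$
Exploration costs at most $2\gamma n$. Hence the expected regret against $S$ is at most $2\gamma n+\eta^{-1}\log N+3\eta nv$. For the best $\eta$ this equals $2\gamma n+6\Gamma\sqrt{n\log N/\gamma}$.

Take $\gamma=(\Gamma^2\log N/n)^{1/3}$; if this exceeds one, the trivial bound $2n$ suffices. Passing from $S$ to $\mathcal X$ costs $\delta n$. Finally let $\Gamma\downarrow\Gamma(S)$. ∎

The next proof combines the trace norm duality for Hilbert space factorization (see [LSŠ08]) with the classical comparison of determinants and covering numbers by volume (see [Pis89]).

**Proposition 6.** *Let $\mathcal B$ have cotype $q$, let $\mathcal X$ have exponent $\alpha$, and let $S\subseteq\mathcal X$ have $N$ points. Then*
$$\Gamma(S)\le C\sum_{k\le N}k^{1/q'-1/\alpha-1}\log(k+1).$$

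*Proof.* Fix coordinates on $E=\operatorname{span}S$. Let $\Theta=\mathbb E\,xx^\top$ and $\Sigma=\mathbb E\,ff^\top$ range over the second moments of random $x\in S$ and of random $f$ in the unit ball of $E^*$. Both ranges are compact and convex. Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of $\Theta\Sigma$, with $s_k\geq0$.

*Step 1: duality.* We have
$$\inf_{Q\succ0}\ \operatorname{tr}(\Theta Q)+\operatorname{tr}(\Sigma Q^{-1})\le2\sum_k s_k.$$
For invertible matrices, use coordinates in which $\Theta=\mathrm{Id}$ and $\Sigma=\operatorname{diag}(s_k^2)$, and take $Q=\operatorname{diag}(s_k)$. The general case follows by adding small multiples of the identity.

The expression is convex in $Q$ and affine in $(\Theta,\Sigma)$, so Sion's minimax theorem gives
$$\inf_{Q\succ0}\Big(\max_{x\in S}x^\top Qx+\max_{\|f\|\le1}f^\top Q^{-1}f\Big)\le2\sup_{\Theta,\Sigma}\sum_k s_k.$$
The Euclidean norm $|x|^2=(x^\top Qx)\max_{\|f\|\le1}f^\top Q^{-1}f$ dominates $\|x\|^2$. By the arithmetic-geometric mean inequality, $\Gamma(S)\le\sup\sum_ks_k$.

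*Step 2: determinants.* Take independent copies $x_1,\dots,x_k$ of $x$ and $f_1,\dots,f_k$ of $f$. The exterior power $\Lambda^k\Theta$ is $1/k!$ times the second moment of $x_1\wedge\dots\wedge x_k$, and likewise for $\Sigma$. Therefore
$$s_k^{2k}\le\operatorname{tr}\Lambda^k(\Theta\Sigma)=\mathbb E\,(\Delta/k!)^2,\qquad\Delta:=|\det(f_i(x_j))|. \tag{2}$$

*Step 3: volume.* Fix an outcome with $\Delta\neq0$. Let $U$ be the unit ball of $F=\operatorname{span}\{x_j\}$, and define $T:F\to\mathbb R^k$ by $Tz=(f_i(z))_i$. The set $\operatorname{absconv}\{x_j\}\subseteq\mathcal X\cap F$ is covered by $e^{Ak}$ translates of $2k^{-1/\alpha}U$. Its image under $T$ has volume $2^k\Delta/k!$. Thus
$$(\Delta/k!)^{1/k}\le e^Ak^{-1/\alpha}\operatorname{vol}(TU)^{1/k}.$$
By Urysohn's inequality and (F2),
$$\operatorname{vol}(TU)^{1/k}\le\frac Ck\,\mathbb E\Big\|\sum_{i\le k} g_if_i\Big\|_{F^*}\le Ck^{1/q'-1}\log(k+1).$$
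Insert these bounds in (2) and sum over $k\le\dim E\le N$. ∎

*Proof of Theorem 2.* Every $S\subseteq\mathcal X$ with $N\geq2$ points has $\Gamma(S)\le C(\log N)^b$. In case (i) this holds with $b=0$ and in case (ii) with $b=2$, by Proposition 6. In case (iii) it holds because $\Gamma(S)\le D(\operatorname{span}S)$. Apply Lemma 5 to a $2\epsilon$-net with $\log N\le C\epsilon^{-\alpha}$:
$$\mathcal V_n(\mathcal X)\le2\epsilon n+C\epsilon^{-(2b+1)\alpha/3}n^{2/3}.$$
Choose $\epsilon=n^{-1/(3+(2b+1)\alpha)}$. ∎

### 4.2 Proofs of the lower bounds

We first show that masks force regret, and then construct them.

**Lemma 7.** *Let $E\subseteq\mathcal B$ carry a $(K,\kappa)$-mask with hull $Y$. Suppose that $aY\subseteq\mathcal X$ for some $a>0$, and that $P$ is a projection of norm at most $4$ from $\operatorname{span}\mathcal X+E$ onto $E$. If $K\ge n^3$, then $\mathcal V_n(\mathcal X)\ge\kappa an/8-C_\kappa$.*

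*Proof.* Draw $I$ once. Let $\xi_{t,r}$ be copies of $\xi$ and let $U_{t,r}$ be uniform on $[-1,1]$, all independent. Put
$$\zeta_t=\frac1n\sum_{r=1}^nU_{t,r}\,\xi_{t,r},\qquad f_t=\frac18(\zeta_t-m_I)\circ P.$$
By Hahn–Banach, $f_t$ extends to an admissible loss. Fix a strategy; by conditioning on its randomness we may assume it is deterministic. Let $\mathbb P_i$ be the law of the transcript given $I=i$, and $\mathbb P_0$ its law when $m_I$ is replaced by $0$.

For $z\in E$, let $\delta_i(z)$ be the total variation distance between the laws of $\zeta_t(z)$ and $\zeta_t(z)-m_i(z)$. We claim that
$$\mathbb E_I\,\delta_I(z)\le e^{-\kappa n}+\frac n{2K}. \tag{3}$$
If $\sigma(z)=0$, the left side vanishes. Otherwise, outside an event of probability at most $e^{-\kappa n}$, some $r$ has $|\xi_{t,r}(z)|\ge K\sigma(z)$. Condition on all the $\xi$'s, pick such an $r$, and condition on the other $U$'s. Then $\zeta_t(z)$ is uniform on an interval of length at least $2K\sigma(z)/n$. Shifting it by $m_i(z)$ changes its law by at most $n|m_i(z)|/(2K\sigma(z))$ in total variation. Since $\mathbb E|m_I(z)|\le\sigma(z)$, (3) follows.

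Replacing the observation laws one round at a time gives $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\sum_t\mathbb E_0\,\delta_i(Px_t)$. Moreover $|m_i(Px_t)|\le4$, and (1) implies $\sigma(z)\le\|z\|/K$. Hence, for every $t$,
$$\mathbb E\,m_I(Px_t)\le\mathbb E_0\,\sigma(Px_t)+8\,\mathbb E_I\mathrm{TV}(\mathbb P_I,\mathbb P_0)\le\frac4K+8n\Big(e^{-\kappa n}+\frac n{2K}\Big).$$
The noise $\zeta_t$ is centred and independent of $(x_t,I)$. So the expected regret against the arm $ay_I$ is at least
$$\frac18\Big(\kappa an-\sum_t\mathbb E\,m_I(Px_t)\Big)\ge\frac{\kappa an}8-1-n^2e^{-\kappa n}.\qquad∎$$

Call a sequence of finite dimensional subspaces $E_j$ *separated* if each is the range of a projection of norm at most $4$ defined on their closed span. To obtain such a sequence, it suffices to be able to choose each new $E_j$ inside any prescribed closed finite codimensional subspace. Indeed, apply (F6) to the sum of the spaces already chosen, and keep all later choices inside the resulting $Z$. The partial sum projections then have norm at most $2$.

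**Lemma 8.** *Let $0<\beta<\alpha$ and $J\subseteq\mathbb N$. Let $(E_j)_{j\in J}$ be separated, and let $E_j$ carry a $(K_j,\kappa)$-mask whose hull satisfies $H(Y_j,\epsilon)\le C2^j\epsilon^{-\beta}$ for all $\epsilon>0$. Then there is an arm set $\mathcal X$ of exponent $\alpha$ such that*
$$\mathcal V_n(\mathcal X)\ge c\,2^{-j/\alpha}n-C\qquad\text{whenever }j\in J\text{ and }K_j\ge n^3.$$

*Proof.* Let $a_j=c\,2^{-j/\alpha}$, with $c$ chosen so that $\sum_{j\geq1} a_j\le1$. The set $\mathcal X=\sum_{j\in J}a_jY_j$ is compact, convex and symmetric, and Lemma 7 gives the bound on its value.

To bound its entropy, choose $\tau>0$ with $\theta:=\beta(1/\alpha+\tau)<1$, and fix $l\geq1$. For $j\le l$, cover $a_jY_j$ at radius $a_l2^{-\tau(l-j)}$. For $j>l$, use the single ball of radius $a_j$. The radii sum to at most $Ca_l$, so
$$H(\mathcal X,Ca_l)\le C\sum_{j\le l}2^j2^{\theta(l-j)}\le C2^l.$$
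Thus $\mathcal X$ has exponent $\alpha$. ∎

**Proposition 9.** *Suppose either that $1<r<2$ and $\beta=r'$, or that $2<r\le\infty$ and $r'<\beta<2$. There is $\delta>0$ such that, for every $d\ge3$, a subspace of some finite dimensional $\ell_r$ space carries a $(cd^\delta,1/8)$-mask with $H(Y,\epsilon)\le C\epsilon^{-\beta}\log d$.*

*Proof.* In both cases the underlying vector space is $\mathbb R^d$, the $m_i$ are the coordinate functionals, and $I$ is uniform. Thus $\sigma(z)=|z|/\sqrt d$. For a uniform sign vector $u$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|\langle u,z\rangle|\ge|z|/2\big)\ge3/16. \tag{4}$$

*Case $r<2$.* In $\ell_r^d$ take $y_i=e_i$ and $\xi=d^{-1/r'}u$. By (4) this is a mask with $K=d^{1/2-1/r'}/2$. The entropy bound is (F3).

*Case $r>2$.* The sets $\{u:|\langle u,z\rangle|\ge|z|/2\}$ are unions of two half-spaces, so they form a class of VC dimension $O(d)$. By (4) and the Vapnik–Chervonenkis theorem, there are $M=Cd$ sign vectors $u_j$ such that every $z$ satisfies $|\langle u_j,z\rangle|\ge|z|/2$ for at least $M/8$ indices $j$. Put
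$$b=\frac{d^{1/2-1/\beta}}{\sqrt{\log d}}\le1,\qquad w=bM^{-1/r},\qquad Wz=\big(w\langle u_j,z\rangle\big)_{j\le M},$$
and norm $\mathbb R^d$ through the embedding $z\mapsto(z,Wz)\in\ell_r^{d+M}$.

Since $\|We_i\|_r=b$, the vectors $y_i=e_i/2$ have norm at most one. Let $\xi=wu_j$ with $j$ uniform. The $m_i$ and $\xi$ are coordinates of $\ell_r^{d+M}$, so they have norm at most one. We obtain a mask with
$$K=w\sqrt d/2\ge c\,d^{1/r'-1/\beta}/\sqrt{\log d},$$
and $1/r'>1/\beta$.

For the entropy we may assume $\epsilon<1$. It suffices to cover separately the $\ell_1$ ball $B_1^d\subseteq\ell_r^d$ and its image $WB_1^d\subseteq\ell_r^M$.

For the first set, round each coordinate towards zero to a multiple of $1/k$, where $k=\lceil\epsilon^{-r'}\rceil$. The error is at most $1$ in $\ell_1$ and at most $1/k$ in $\ell_\infty$, hence at most $\epsilon$ in $\ell_r$. There are at most $(2d+1)^k$ outcomes, and $k\le2\epsilon^{-\beta}$.

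For the second set, recall that $\ell_r^M$ has type 2 constant at most $C\sqrt{\log M}$. If $\epsilon\ge d^{-1/\beta}$, then (F3) gives
$$H(WB_1^d,\epsilon)\le Cd^{1-2/\beta}\epsilon^{-2}\log d\le C\epsilon^{-\beta}\log d.$$
If $\epsilon<d^{-1/\beta}$, the volumetric bound gives $d\log(3/\epsilon)\le C\epsilon^{-\beta}\log d$, because $(\log t)/t$ decreases for $t\ge3$. ∎

When both indices equal $2$, (F1) supplies only Euclidean subspaces. The next result produces masks from distortion alone.

**Proposition 10.** *There are absolute constants $c,\kappa>0$ such that every $d$-dimensional normed space $E$ has a subspace carrying a $(K,\kappa)$-mask with*
$$N\le d^2+1,\qquad K\ge c\,D(E)^{1/2}(\log(d+1))^{-3/2}.$$

*Proof.* It is enough to find, on some subspace, a random functional $m$ of norm exactly one and a random $\xi$ in the dual ball that satisfy (1) with $\sigma(z)^2=\mathbb E\,m(z)^2$. Indeed, by Carathéodory's theorem $m$ can be replaced by a random unit functional with the same second moment and at most $d^2+1$ values $m_i$. We then choose unit vectors $y_i$ with $m_i(y_i)=1$.

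Put $h=1+\log d$. We give one construction with $K\ge cC_2(E^*)$ and another with $K\ge cC_2(E)/h$. By (F2), the better of the two proves the claim.

*First construction.* Let $\Lambda=C_2(E^*)/2$. Choose nonzero $\varphi_i\in E^*$ with $\sum\|\varphi_i\|^2=1$ such that $G=\sum g_i\varphi_i$ has $\mathbb E\|G\|^2\le\Lambda^{-2}$. Let $m=\varphi_i/\|\varphi_i\|$ with probability $\|\varphi_i\|^2$, and let
$$\xi=(\Lambda/3)\,G\,\mathbf 1\{\|G\|\le3/\Lambda\}.$$
The Gaussian $G(z)$ has variance $\sigma(z)^2$. So (1) holds with $K=\Lambda/3$ and probability at least $\mathbb P(|g_1|\ge1)-1/9>1/6$.

*Second construction.* Let $\Lambda=C_2(E)/2$. Choose nonzero $z_i\in E$ with $\sum\|z_i\|^2=1$ and $\mathbb E\|\sum g_iz_i\|^2\le\Lambda^{-2}$. On their span, use Euclidean coordinates in which $\sum z_iz_i^\top=\mathrm{Id}$. Let $\varphi_i$ be a unit functional norming $z_i$, and put $\pi_i=\|z_i\|^2$ and $\Sigma=\sum\pi_i\varphi_i\varphi_i^\top$.

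The matrix with columns $z_i$ has operator norm one. The matrix with columns $\sqrt{\pi_i}\varphi_i$ has trace norm $\operatorname{tr}\Sigma^{1/2}$. Their trace pairing is $\sum\sqrt{\pi_i}\varphi_i(z_i)=1$, so $\operatorname{tr}\Sigma^{1/2}\ge1$. Since $\sum_{k\le d}1/k\le h$, there is a $k$ for which the $k$-th largest eigenvalue of $\Sigma^{1/2}$ is at least $1/(kh)$. On the span $E_1$ of the top $k$ eigenvectors,
$$\sum_i\pi_i\varphi_i(z)^2\ge|z|^2/(kh)^2. \tag{5}$$

*The noise.* We turn the second moment bound (5) into a bound in probability. Apply (F4) to the vectors $\sqrt{\pi_i}(\varphi_i|_{E_1},1)\in\mathbb R^{k+1}$. After padding with zeros, we get $M=18k$ weights $p_j\ge0$ and functionals $\psi_j$ of norm at most one such that
$$\sum_j p_j\le4,\qquad |Rz|\ge\frac{|z|}{kh}\ \text{ on }E_1,\qquad\text{where }Rz:=\big(\sqrt{p_j}\,\psi_j(z)\big)_{j\le M}.$$
Let $E_2\subseteq E_1$ be the preimage under $R$ of the subspace in (F5). Its dimension $l$ is at least $k/2$.

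Fix $0\ne z\in E_2$ and put $v=Rz$. The coordinates with $|v_j|\ge c_0|v|/(2\sqrt M)$ contribute at least $c_0\sqrt M|v|/2$ to $\|v\|_1$. By Cauchy–Schwarz there are at least $c_0^2M/4$ of them. At most $c_0^2M/8$ indices have $p_j>32/(c_0^2M)$. Hence at least $c_0^2M/8$ indices satisfy
$$|\psi_j(z)|=|v_j|/\sqrt{p_j}\ge c|v|\ge c|z|/(kh). \tag{6}$$
Let $\xi=\psi_j|_{E_2}$ with $j$ uniform.

*The signal.* Let $G$ be the orthogonal projection of $\sum g_iz_i$ onto $E_2$. It is a standard Gaussian vector of $E_2$. The complementary component is centred and independent of $G$, so Jensen's inequality gives $\mathbb E\|G\|^2\le\Lambda^{-2}$. By the Paley–Zygmund and Markov inequalities, the event
$$\Omega=\{|G|^2\ge l/2,\ \|G\|\le5/\Lambda\}$$
has probability at least $1/12-1/25>1/24$. On $\Omega$, the norm of $\langle G,\cdot\rangle$ in $E_2^*$ is at least $|G|^2/\|G\|\ge k\Lambda/20$. Let $m$ be this functional, normalized and conditioned on $\Omega$. Then, for $z\in E_2$,
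$$\sigma(z)\le\sqrt{24}\cdot\frac{20|z|}{k\Lambda}.$$
Together with (6), this gives (1) on $E_2$ with $K=c\Lambda/h$ and $\kappa=c_0^2/8$. ∎

*Proof of Theorem 3.* (i) Let $\mathcal X$ be any arm set of exponent $\alpha$, and take $\epsilon=(2A/\log n)^{1/\alpha}$. There is a $2\epsilon$-net in $\mathcal X$ with $N\le\sqrt n$ points. Exp3 [ACFS02] on this net has regret at most
$$2\epsilon n+C\sqrt{nN\log N}=O\big(n/(\log n)^{1/\alpha}\big).$$

For the lower bound, if $q(\mathcal B)>2$, take $r=q(\mathcal B)$ and $r'<\beta<\min(\alpha,2)$. Otherwise $\alpha>2$ and $p(\mathcal B)<2$, and we take $r\in(p(\mathcal B),2)$ with $\beta=r'<\alpha$. Apply Proposition 9 with $d=2^{2^j}$ for $j\ge1$. By (F1), used in finite codimensional subspaces, these masks transfer to a separated sequence in $\mathcal B$. They satisfy the hypotheses of Lemma 8 with $\kappa=1/16$ and $K_j\ge c\,2^{\delta2^j}$. For $n\ge2$, the least $j$ with $K_j\ge n^3$ has $2^j\le C\log n$. Thus $\mathcal V_n(\mathcal X)\ge cn/(\log n)^{1/\alpha}-C$.

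(ii) By (i) we may assume that $p(\mathcal B)=q(\mathcal B)=2$, so that $\alpha>2$. Choose $r\in(1,2)$ with $\beta=r'<\alpha$. Then $\mathcal B$ has type $r$.

We build a separated sequence in steps $s=1,2,\dots$. The finite codimensional subspace prescribed at step $s$ is not log-Hilbertian. It therefore contains subspaces $E$ of arbitrarily large dimension $d$ with $D(E)\ge(\log d)^{2s+5}$. Proposition 10 gives a mask on a subspace of $E$ with $K\ge c(\log d)^{s+1}$. Index this subspace by $j_s=\lceil\log_2\log d\rceil$, taking $d$ so large that $j_s$ exceeds the previous indices and $K\ge2^{sj_s}$. By (F3), the hull has entropy at most $C2^{j_s}\epsilon^{-\beta}$, with $C$ independent of $s$.

Lemma 8 now yields an arm set of exponent $\alpha$. At the horizons $n=\lfloor2^{sj_s/3}\rfloor$ it satisfies
$$\mathcal V_n(\mathcal X)\ge c\,n\,(2n)^{-3/(s\alpha)}-C.$$
Let $s\to\infty$. ∎

*Proof of Theorem 1 and Corollary 4.* The log-Hilbertian case is Theorem 2(iii). If $\alpha<q(\mathcal B)'$, then $\mathcal B$ has some cotype $q$ with $\alpha<q'$, so Theorem 2(i) gives $\alpha_c(\mathcal B)\ge q(\mathcal B)'$. When $\mathcal B$ is not log-Hilbertian, Theorem 3(ii) gives the reverse inequality.

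The spaces in the corollary have cotype index $\max(p,2)$, which is attained, and they have type index $p$ when $p<2$. So Theorem 2(i), Theorem 2(ii) and Theorem 3(i) apply. ∎

## 5 Conclusion

With full information, martingale type governs the regret on bounded sets. With bandit feedback, the entropy that a space tolerates is set by its cotype index and by the growth of its Euclidean distortion. The possible critical exponents are exactly $[1,2]\cup\{\infty\}$.

### 5.1 Future Work

We do not claim that the polynomial rates in Theorem 2 are optimal. The endpoint $\alpha=q(\mathcal B)'$ is undecided for spaces that are not log-Hilbertian and do not attain their cotype index. Finally, our lower bounds hold a fortiori for convex non-expansive costs, but the algorithm relies on linear costs and exact feedback. We leave open the critical exponent for convex costs.
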